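# Nearly Tight Limits on Statistical Query Specifications for Conjunctions, Rectangles and Decision Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

In the relative error statistical query model of Aslam and Decatur, a learning algorithm is specified with a relative error $\mu$ and a threshold $\theta$. Its simulation tolerates malicious errors at rate $\Theta(\mu\theta)$ and has a sample bound proportional to $1/(\mu^2\theta)$. We determine how far these parameters can be improved for conjunctions, conjunctions of $k$ literals, axis-parallel rectangles on a grid, and decision lists. For each class we find, up to logarithmic factors, every pair $(\mu,\theta)$ that permits distribution-free learning by a randomized algorithm with polynomially many $[0,1]$-valued queries.

The textbook algorithm for conjunctions, whose tolerance is $\Theta(\varepsilon/n)$, is not optimal. We give a polynomial time algorithm with tolerance $\Omega(\varepsilon/\sqrt n)$, which is optimal up to a logarithmic factor. For decision lists we show that no such improvement exists: the optimal tolerance is $\tilde\Theta(\varepsilon/n)$.

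We also show that the improvement for conjunctions has an unavoidable price. Every algorithm making $N$ adaptive queries from a finite query space $\mathcal Q$ has $\mu\theta=O(\varepsilon\sqrt{\log|\mathcal Q|\log N}/n)$. Both the textbook algorithm and ours meet this bound up to logarithmic factors. All of the lower bounds are unconditional and allow arbitrary hypotheses.

## 1 Introduction

A statistical query (SQ) algorithm [14] learns from approximate averages instead of individual examples. The coarser the approximations it can accept, the more noise it withstands. In Kearns's model the coarseness is an additive tolerance $\tau$. Aslam and Decatur [2] instead request each average to within a factor $1\pm\mu$, and let the oracle decline when the average is below $\theta$. They simulate such an algorithm, with query space $\mathcal Q$, using $O(\log(|\mathcal Q|/\delta)/(\mu^2\theta))$ examples and in the presence of malicious errors at rate $\Theta(\mu\theta)$.

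Their running example is the elimination algorithm for conjunctions, which has constant $\mu$ and $\theta=\varepsilon/n$. Its sample bound is $\tilde O(n/\varepsilon)$, against $\tilde O(n^2/\varepsilon^2)$ for the additive version. They give a similar specification for conjunctions of $k$ literals, and observe that rectangles and decision lists have them too. Their general bounds settle the dependence of $(\mu,\theta)$ on $\varepsilon$ up to logarithmic factors. They do not say whether the dependence on $n$ and $k$ is the right one, or whether a different additive algorithm could close the gap of $n/\varepsilon$.

In this paper we answer both questions. Throughout the introduction, learners make polynomially many queries, and $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log(n/\varepsilon)$.

We first show that conjunctions can be learned in polynomial time whenever
$$\mu\le c,\qquad \mu\theta\le c\,\varepsilon/\sqrt n,\qquad \mu^2\theta\le c\,\varepsilon/n,$$
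for a small constant $c$. In particular, additive tolerance $\Omega(\varepsilon/\sqrt n)$ suffices. Rectangles on a grid obey the same bounds with $n\log n$ in place of $n$. The last two conditions are necessary up to logarithmic factors. For conjunctions of $k$ literals, the largest possible value of $\mu\theta$ is $\tilde\Theta(\varepsilon/\min\{k,\sqrt n\})$. Thus the value obtained in [2] is nearly optimal for $k\le\sqrt n$, and can be improved for substantially larger $k$.

Our algorithm has an exponentially large query space, and our main lower bound shows that it must. To make $\mu\theta$ larger than $\varepsilon/n$ by a factor $K$, a learner for conjunctions needs $\log|\mathcal Q|=\tilde\Omega(K^2)$. Consequently every additive learner has $\log|\mathcal Q|/\tau^2=\tilde\Omega(n^2/\varepsilon^2)$. As measured by the sample bounds for finite query spaces, the advantage of relative error therefore holds against all additive algorithms.

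Finally, we show that decision lists require $\mu\theta=\tilde O(\varepsilon/n)$ whatever the query space, even when no example contains more than three ones. Conjunctions and decision lists both have VC-dimension $\Theta(n)$, and their standard algorithms use the same tolerance up to a constant. Their optimal tolerances nevertheless differ by a factor $\tilde\Theta(\sqrt n)$.

The closest earlier work is that of Feldman, Guzmán and Vempala [11]. They estimate mean vectors through linear measurements, and obtain SQ versions of Perceptron and Winnow whose tolerance is governed by the margin. The usual representation of a conjunction has worst-case margin of order $1/n$, and we know of no earlier polynomial improvement on Kearns's tolerance $\varepsilon/n$. Their lower bound for $\ell_1$ mean estimation already contains the reason that $\varepsilon/\sqrt n$ is a barrier, and we claim no novelty for that special case of Theorem 2.

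Given the examples themselves, the algorithms of Peleg [17] and of Awasthi, Blum and Sheffet [4] approximate the best disjunction within factors of roughly $\sqrt n$ and $n^{1/3}$. These results do not give a tolerance bound, since an SQ oracle's answers need not be consistent with any one corrupted sample. Daniely and Feldman [7] show that decision lists need adaptive queries, whereas our bounds hold for fully adaptive learners. Jackson [13] studies a different inefficiency of SQ-based algorithms, in their running time.

Our lower bounds use the standard method of answering from a reference distribution [14, 5, 10, 9]. The new ingredients are the hard instances and an estimate for gradients under random restrictions.

## 2 Background

In this section we fix the model and record the facts about it that we use.

### 2.1 Relative Error Statistical Queries

Let $f:X\to\{0,1\}$ be the target and $D$ the unknown distribution. A *query* is a function $\chi:X\times\{0,1\}\to[0,1]$, and its value is $P_\chi=\mathbb E_D[\chi(x,f(x))]$. Such a query can be regarded as a Boolean query that also sees an independent random number, which a simulator can supply.

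Let $0<\mu\le1$ and $0<\theta\le1/2$. A $(\mu,\theta)$-*oracle* returns a number in $[(1-\mu)P_\chi,(1+\mu)P_\chi]$, except that it may return $\perp$ when $P_\chi<\theta$. A $(\mu,\theta)$-*learner* is a randomized algorithm that outputs, with probability at least $2/3$, a hypothesis of error at most $\varepsilon$. It must do so for every target in the class, every $D$ and every such oracle. We assume $\varepsilon\le1/8$.

We write $N\ge2$ for a bound on the number of queries, and $\mathcal Q$, with $|\mathcal Q|\ge2$, for a set containing every query the learner may make. In the lower bounds, $\mathcal Q$ may depend on the learner's coins, and $|\mathcal Q|$ then denotes its maximum size.

**Lemma 1**

*(a) One call to a $(\mu,\theta)$-oracle estimates $P_\chi$ within $\mu(P_\chi+2\theta)$.*

*(b) Suppose that $P^0_\chi\ge0$ satisfies*
$$|P_\chi-P^0_\chi|\le\tfrac{\mu}{4}\max\{P^0_\chi,\theta\}.\tag{1}$$
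*Then a $(\mu,\theta)$-oracle may answer $\perp$ if $P^0_\chi<\theta/2$, and $P^0_\chi$ otherwise.*

*(c) If $\mu\le1/200$ and $\mu\theta\le\theta_0/200$, then a $(\mu,\theta)$-oracle simulates a $(1/9,\theta_0)$-oracle.*

**Proof:** For (a), ask the query $\theta+\chi/2$. Its value is at least $\theta$, so the answer is a number $A$, and $2(A-\theta)$ is the required estimate.

For (b), if $P^0_\chi<\theta/2$ then $P_\chi<\theta$. Otherwise $|P_\chi-P^0_\chi|\le\mu P^0_\chi/2$. This gives $P_\chi\ge P^0_\chi/2$, and hence $|P_\chi-P^0_\chi|\le\mu P_\chi$.

For (c), let $P^0_\chi$ be the estimate from (a), replaced by $0$ if negative. Then $|P_\chi-P^0_\chi|\le(P^0_\chi+2\theta_0)/199$, and (b) applies with parameters $(1/9,\theta_0)$. $\square$

The additive model is thus the case $\theta=1/2$. By (a), an additive learner of tolerance $\tau$ gives a $(\tau/2,1/2)$-learner with the same $N$ and $|\mathcal Q|$. By (b), tolerance $\mu\theta/4$ simulates a $(\mu,\theta)$-oracle. In the additive model Boolean queries suffice: ask for the first $\lceil\log_2(2/\tau)\rceil$ binary digits of $\chi$, each with tolerance $\tau/2$.

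### 2.2 Reference Answers

An *instance* consists of a target $f$, a distribution $D$ and a reference value $P^0_\chi\ge0$ for each query. In the *reference run*, the learner receives the answers of Lemma 1(b). This run depends only on the learner's coins and on $P^0$. We say the learner is *fooled* if all queries of this run satisfy (1) and its output has error greater than $\varepsilon$.

**Lemma 2** *If a random instance fools an algorithm with probability greater than $1/3$ for every setting of its coins, then the algorithm is not a $(\mu,\theta)$-learner.*

**Proof:** By averaging, some fixed instance fools it with probability greater than $1/3$ over the coins. Use the oracle that gives the reference answer when (1) holds, and the exact value otherwise. $\square$

We use Bernstein's inequality in the following form. Consider independent mean-zero variables, each bounded by $B$ in absolute value, with total variance at most $V$. Except with probability $2e^{-L}$, their sum has absolute value at most $\sqrt{2VL}+2BL/3$.

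We also write each query as
$$\chi(x,\ell)=\bar\chi(x)+(2\ell-1)\psi(x),\tag{2}$$
where $\bar\chi(x)$ is the average of $\chi(x,0)$ and $\chi(x,1)$. Note that $|\psi|\le1/2$ and $\psi^2\le\bar\chi/2$.

## 3 An Improved Specification for Conjunctions and Rectangles

In this section we learn functions on $\{0,\dots,M-1\}^n$, where $M\ge2$, of the form
$$f(x)=\bigvee_{i=1}^n\,[x_i\ge t_i^*],\qquad t_i^*\in\{0,\dots,M\}.\tag{3}$$
The complement of an axis-parallel rectangle has this form in the $2n$ coordinates $x_i$ and $M-1-x_i$. Conjunctions are the rectangles with $M=2$.

**Theorem 1** *There is a constant $c>0$ for which the following holds. Let $J=\min\{M,\lceil\log_2 16n\rceil\}$ and $d=nJ$, and suppose that*
$$\mu\le c,\qquad \mu\theta\le c\varepsilon/\sqrt d,\qquad \mu^2\theta\le c\varepsilon/d.\tag{4}$$
*Then the class (3) has a $(\mu,\theta)$-learner that fails with probability at most $\delta$ and runs in time polynomial in $n$, $\log M$, $1/\varepsilon$, $1/\theta$ and $1/\delta$. For $M=2$, its query space satisfies $\log|\mathcal Q|=O(n\log\log n)$.*

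The algorithm is a relative of Winnow [15] and of its version for rectangles [16]. It estimates the average misclassified example by querying random disjunctions. These play the role of the linear measurements in [11], and can be made rare enough to benefit from relative error. The following lemma, proved in the appendix, gives the resulting accuracy.

**Lemma 3** *Assume (4) with $c$ sufficiently small. Let at most $d$ queries $u_I$ and weights $\omega_I\in[1/(8n),2]$ be given, with $\sum_I\omega_Iu_I\le1$ pointwise. Write $\bar u_I=P_{u_I}$, and suppose that $\sum_I\omega_I\bar u_I\le\alpha$ for some unknown $\alpha\ge\varepsilon/3$.*

*In time polynomial in $d$, $1/\varepsilon$, $1/\theta$ and $1/\delta$, one can compute numbers $\hat g_I\in[0,2]$ such that, with probability $1-\delta$, there are numbers $g_I$ satisfying*
$$\tfrac45\bar u_I\le g_I\le\tfrac65\bar u_I\qquad\text{and}\qquad\sum_I\omega_I(\hat g_I-g_I)^2\le10^{-4}\alpha^2/d.$$

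Features of small weight are estimated poorly, so the oracle could try to drive the weight of a relevant feature to zero. We prevent this with a bonus inversely proportional to the weight, an idea borrowed from the bandit algorithm Exp3.P [3].

**Proof of Theorem 1:** For each $i$ we maintain a distribution $\pi_i$ on $\{0,\dots,M\}$. Let $W_i(v)=\Pr_{t\sim\pi_i}[t\le v]$. Let $\omega_i(v)$ be the smallest number of the form $2^j/(8n)$, with integer $j\ge0$, that is at least $W_i(v)$. Then
$$W_i(v)\le\omega_i(v)\le2W_i(v)+\tfrac1{8n},\qquad \omega_i(v)<2.\tag{5}$$
The *score* of $x$ is $S(x)=\sum_i\omega_i(x_i)$, and the current hypothesis is $h(x)=[S(x)>1/2]$.

A *cell* of coordinate $i$ is a maximal interval $I\subseteq\{0,\dots,M-1\}$ on which $\omega_i$ is constant. Write $\omega_I$ for this constant, and $I^-$ and $I^+$ for the smallest and largest points of $I$. Each coordinate has at most $J$ cells. For a cell $I$ of coordinate $i$, define
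$$u_I^+(x,\ell)=[h(x)=0,\ \ell=1,\ x_i\in I],\qquad u_I^-(x,\ell)=\frac{[h(x)=1,\ \ell=0,\ x_i\in I]}{2S(x)}.$$
For either sign, $\sum_I\omega_Iu^\pm_I$ is at most $1/2$ on misclassified examples and is zero elsewhere. The algorithm appears in Figure 1.

> 1. Make every $\pi_i$ uniform, and set $\beta:=\varepsilon/(2500nJ^2)$.
> 2. Estimate the error of $h$ by Lemma 1(a), obtaining $\hat\alpha$. If $\hat\alpha\le\varepsilon/2$, return $h$.
> 3. Apply Lemma 3 to $(u_I^+)$ and to $(u_I^-)$, obtaining $\hat g^+$ and $\hat g^-$.
> 4. Set $\lambda:=\hat\alpha/(100d)$. For each $i$, summing over its cells, set
> $$\Lambda_i(t):=\sum_I\Big(\hat g_I^--\frac{\lambda}{\omega_I}\Big)[t\le I^-]-\sum_I\Big(\hat g_I^++\frac{\lambda}{\omega_I}\Big)[t\le I^+].$$
> 5. Multiply each $\pi_i(t)$ by $1-\beta\Lambda_i(t)$, renormalize, and go to Step 2.

*Figure 1: Learning the class (3).*

Let $\alpha$ be the true error of $h$. For small $c$ we have $|\hat\alpha-\alpha|\le\alpha/10+\varepsilon/20$. Hence a returned hypothesis has error at most $\varepsilon$. In any other round, $\alpha\ge\varepsilon/3$ and $|\hat\alpha-\alpha|\le\alpha/4$.

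Consider such a round, and suppose both calls to Lemma 3 succeed. We claim that
$$R:=\sum_i\big(\mathbb E_{t\sim\pi_i}\Lambda_i(t)-\Lambda_i(t_i^*)\big)\ge\varepsilon/50.\tag{6}$$
For a cell $I$ of coordinate $i$, put $W_I^\pm=W_i(I^\pm)$ and $s_I^\pm=[t_i^*\le I^\pm]$. Then
$$R=\sum_I\Big(\hat g_I^-(W_I^--s_I^-)+\hat g_I^+(s_I^+-W_I^+)\Big)+\sum_{I,\pm}\frac{\lambda}{\omega_I}(s_I^\pm-W_I^\pm).$$

We first evaluate the first sum with $g^\pm$ in place of $\hat g^\pm$. Let $\alpha^-$ and $\alpha^+$ be the probabilities of a false positive and a false negative.

On a false positive $x$, each of the $n$ cells containing a coordinate of $x$ has $s_I^-=0$. By (5), their values $W_I^-$ sum to at least $(S(x)-1/8)/2\ge3S(x)/8$. On a false negative, one of these cells has $s_I^+=1$, and their values $W_I^+$ sum to at most $1/2$. The first sum, with $g^\pm$, is therefore at least
$$\tfrac45\cdot\tfrac3{16}\,\alpha^-+\big(\tfrac45-\tfrac65\cdot\tfrac12\big)\alpha^+\ge0.15\,\alpha.$$

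We next account for the estimation errors and the bonus. Fix a cell and a sign, and let $\Delta=\hat g-g$. Since $W\le\omega$, the remaining contribution of this pair is at least $-|\Delta|(s+\omega)+\lambda s/\omega-\lambda$. Now
$$|\Delta|s\le\frac{\lambda s}{\omega}+\frac{\omega\Delta^2}{4\lambda},\qquad|\Delta|\omega\le2\lambda+\frac{\omega\Delta^2}{4\lambda},$$
so the contribution is at least $-3\lambda-\omega\Delta^2/(2\lambda)$. There are at most $2d$ pairs. By Lemma 3,
$$R\ge0.15\,\alpha-6\lambda d-\frac{10^{-4}\alpha^2}{\lambda d}\ge(0.15-0.075-0.014)\,\alpha\ge\varepsilon/50.$$
This proves (6).

Since $\lambda/\omega_I\le1/10$, we have $|\Lambda_i|\le5J$. The multiplicative weights bound [1, Theorem 2.1] applies to any sequence of losses of magnitude at most $B\le1/(2\beta)$ on $M+1$ experts. It bounds the regret after $T$ rounds by $\beta TB^2+\ln(M+1)/\beta$. Summing over the coordinates gives
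$$\frac{T\varepsilon}{50}\le\frac{T\varepsilon}{100}+\frac{n\ln(M+1)}{\beta}.$$
Thus there are at most $T=O(n^2J^2\log M/\varepsilon^2)$ updates. We stop the algorithm if it exceeds this bound, and allow each call to Lemma 3 failure probability $\delta/(2T+2)$.

Each $\pi_i$ is a step function with $O(JT)$ pieces, so the cells can be computed in the stated time. Finally, let $M=2$. A query is determined by its kind, the $2n$ numbers $\omega_i(v)$, a sign, and a set of cells (see the proof of Lemma 3). This takes $O(n\log\log n)$ bits. $\square$

Taking $\theta=1/2$ gives the following.

**Corollary 1** *Conjunctions are learnable in randomized polynomial time from Boolean queries of additive tolerance $\Omega(\varepsilon/\sqrt n)$. The same holds for rectangles in $\{0,\dots,M-1\}^n$ with tolerance $\Omega(\varepsilon/\sqrt{n\log n})$.*

## 4 Lower Bounds for Conjunctions

In this section we first bound $(\mu,\theta)$ in terms of the number of queries alone. We then prove a stronger bound for algorithms with small query spaces. We write Boolean values as $\pm1$, with $+1$ meaning true.

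### 4.1 Arbitrary Query Spaces

**Theorem 2** *Let $1\le k\le n/2$ and $L=\ln(20N)$. Every $(\mu,\theta)$-learner for monotone conjunctions of $k$ out of $n$ variables satisfies*
$$\mu\theta<\frac{16\varepsilon L}{k},\qquad\text{or else both}\qquad\mu\theta<64\varepsilon\sqrt{\frac Ln}\quad\text{and}\quad\mu^2\theta<\frac{1024\,\varepsilon L}{n}.$$

**Proof:** Let $m=\lfloor n/(2k)\rfloor$, so that $km\ge n/4$. Take $k$ disjoint blocks of $2m$ variables. For $y\in\{\pm1\}^m$, let $x(b,y)$ equal $(y,-y)$ on block $b$ and $+1$ elsewhere.

The distribution $D$ gives the all-true point probability $1-4\varepsilon$, and otherwise draws $x(b,y)$ for uniform $b$ and $y$. The target contains one independent uniformly chosen variable from each block. The label of $x(b,y)$, as a sign, is then $\sigma_by_{j_b}$, where the signs $\sigma_b$ and indices $j_b$ are independent and uniform.

Let $P^0_\chi$ be the value of $\chi$ when the points $x(b,y)$ receive fair random labels. In the notation of (2),
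$$P_\chi-P^0_\chi=\frac{4\varepsilon}{k}\sum_{b=1}^k\sigma_b\,\mathbb E_y[\psi(x(b,y))\,y_{j_b}].$$
The summands, including the factor $4\varepsilon/k$, are independent, centered and bounded by $2\varepsilon/k$. Put
$$P'=\frac{4\varepsilon}{k}\sum_b\mathbb E_y\,\bar\chi(x(b,y))\le\min\{P^0_\chi,4\varepsilon\}.$$
By Bessel's inequality and $\psi^2\le\bar\chi/2$, their total variance is at most $2\varepsilon P'/(km)\le8\varepsilon P'/n$. Hence, with probability at least $9/10$, all $N$ queries of the reference run satisfy
$$|P_\chi-P^0_\chi|\le4\sqrt{\varepsilon P'L/n}+2\varepsilon L/k.$$

Suppose the conclusion of the theorem fails. Then the second term is at most $\mu\theta/8$. If $\mu\theta\ge64\varepsilon\sqrt{L/n}$, the first term is also at most $\mu\theta/8$. If instead $\mu^2\theta\ge1024\varepsilon L/n$, it is at most $(\mu/8)\sqrt{P^0_\chi\theta}$. In either case (1) holds.

Reversing all the signs $\sigma_b$ reverses the labels on a set of probability $4\varepsilon$. The output of the reference run therefore has error at least $2\varepsilon$ with probability at least $1/2$. The learner is fooled with probability at least $2/5$, contradicting Lemma 2. $\square$

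Taking $k=\lfloor n/2\rfloor$, every learner for monotone conjunctions satisfies
$$\mu\theta=O(\varepsilon\log N/\sqrt n)\qquad\text{and}\qquad\mu^2\theta=O(\varepsilon\log N/n).\tag{7}$$

### 4.2 The Size of the Query Space

**Theorem 3** *For all sufficiently large $n$, every $(\mu,\theta)$-learner for monotone conjunctions that makes $N$ queries from a finite space $\mathcal Q$ satisfies*
$$\mu\theta=O\!\left(\frac{\varepsilon\sqrt{\log|\mathcal Q|\,\log N}}{n}\right).$$

The hard instance has two secrets. The first is a random restriction, which hides the variables that matter among variables that are pure noise. No query in a small space is well adapted to this restriction. The second secret is the target, and it need only escape the $N$ queries actually asked.

The first step rests on the following lemma, proved in the appendix. We identify a function on the cube with its multilinear extension to $\mathbb R^n$.

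**Lemma 4** *Let $z_1,\dots,z_n$ be independent, each equal to $0$ with probability $1/2$ and to each of $\pm1$ with probability $1/4$. For every $\psi:\{\pm1\}^n\to[-1,1]$ and every even $q\ge2$,*
$$\Pr_z\Big[\sum_{i:\,z_i\ne0}\big(\partial_i\psi(z)\big)^2>e^2q\Big]\le e^{-q}.$$

**Proof of Theorem 3:** Draw $z$ as in Lemma 4, and let $m=\lceil n/10\rceil$. With probability at least $9/10$, at least $2m$ coordinates have $z_i=1$. Arrange the first $2m$ of them in pairs $(a_j,b_j)$. If there are too few, choose the instance arbitrarily.

For a paired coordinate $i$, let $D_i$ be the following distribution. Set $x_i=-1$, set $x_{i'}=z_{i'}$ at every other nonzero coordinate of $z$, and choose the remaining coordinates uniformly. By multilinearity,
$$\mathbb E_{D_i}\psi=\psi(z)-2\,\partial_i\psi(z).\tag{8}$$
The distribution $D$ gives the all-true point probability $1-4\varepsilon$, and otherwise draws from $D_i$ for a uniformly chosen paired coordinate $i$.

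Draw independent uniform signs $\sigma_1,\dots,\sigma_m$. The target contains $b_j$ if $\sigma_j=1$, and $a_j$ otherwise. Examples from $D_{a_j}$ then have label $\sigma_j$, and examples from $D_{b_j}$ have label $-\sigma_j$.

Let $P^0_\chi$ be the value of $\chi$ when these examples receive fair random labels. It depends on $z$ but not on $\sigma$. By (8),
$$P_\chi-P^0_\chi=\frac{4\varepsilon}{m}\sum_{j=1}^m\sigma_j\big(\partial_{b_j}\psi(z)-\partial_{a_j}\psi(z)\big).\tag{9}$$

Fix the learner's coins, and let $q$ be the least even integer with $q\ge\ln(10|\mathcal Q|)$. By Lemma 4, with probability at least $9/10$ over $z$, every query in $\mathcal Q$ satisfies $\sum_{i:z_i\ne0}(\partial_i\psi(z))^2\le e^2q$. For such $z$, the squared coefficients of the signs in (9) sum to at most $2e^2q(4\varepsilon/m)^2$.

Fix such a $z$. The reference run is now determined, and $\sigma$ is still uniform. By Hoeffding's inequality, with probability at least $9/10$ all $N$ of its queries satisfy
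$$|P_\chi-P^0_\chi|\le\Delta:=\frac{8e\,\varepsilon}{m}\sqrt{q\ln(20N)}.$$

Let $h$ be its output, and let $\xi_j\in[0,2]$ be the sum of the errors of $h$ under $D_{a_j}$ and $D_{b_j}$. The $\xi_j$ are independent with mean $1$. By Chebyshev's inequality, $\sum_j\xi_j>m/2$ with probability at least $9/10$. In that case the error of $h$ is at least $(2\varepsilon/m)\sum_j\xi_j>\varepsilon$.

If $\mu\theta\ge4\Delta$, the learner is thus fooled with probability at least $3/5$. Lemma 2 gives $\mu\theta<4\Delta$. $\square$

Note that when $|\mathcal Q|$ is polynomial, the theorem gives $\mu\theta=\tilde O(\varepsilon/n)$. This includes every non-adaptive learner with polynomially many queries. Among these algorithms, the elimination algorithm of [14, 2] is nearly optimal.

## 5 A Lower Bound for Decision Lists

In this section we show that Theorem 1 has no analogue for decision lists. A $w$-decision list [18] is a sequence of rules, each consisting of a term of at most $w$ literals and a label. It outputs the label of the first rule whose term is true, and its last term is empty.

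**Theorem 4** *Fix $w\ge1$. For all sufficiently large $n$, every $(\mu,\theta)$-learner for $w$-decision lists that makes $N\le\exp(n/\log^2n)$ queries satisfies*
$$\mu\theta=O\!\left(\frac{\varepsilon\,\log n\,\log(nN)}{n^w}\right).$$
*This holds even for distributions supported on examples with at most $3w$ true variables.*

Statistical queries are known to need extra precision when the signal appears only in second or higher moments [12, 8]. The difficulty here is that the first rule of a decision list always has a first-order signal. We build a list whose levels double in size, so that these signals cancel at every level except the smallest.

**Proof:** Form three groups, each consisting of $w$ disjoint blocks of $\lfloor n/(3w)\rfloor$ variables. A *term* of a group is a conjunction of one variable from each of its blocks. Each group has $m=\lfloor n/(3w)\rfloor^w$ terms.

A *triple* $\mathbf i=(i_1,i_2,i_3)$ selects one term from each group. We identify it with the example in which exactly the variables of these terms are true. No other term is true on this example.

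Let $L=\ln(1080Nm^3)$. Let $J$ be the largest integer for which $p_0:=1/(3\cdot2^J-2)$ is at least $4L/m$. For large $n$, we have $1\le J\le\log_2m$ and $p_0\le10L/m$. Put $p_j=2^jp_0$.

Give each term an independent random *type*. For $0\le j<J$ and $b\in\{0,1\}$, the type $(j,b)$ has probability $p_j$. One further type $*$ has probability $p_J$, and both $(J,0)$ and $(J,1)$ are names for it. These probabilities sum to one. Write $p(t)$ for the probability of type $t$.

The target lists the terms of types $(j,b)$ with $j<J$ in increasing order of $j$, each with label $b$. Its default label is $0$.

A *pattern* $(j,b,a)$, where $j<J$ and $a\in\{1,2,3\}$, prescribes type $(j,b)$ in group $a$ and type $(j+1,1-b)$ in the other two groups. A triple matches at most one pattern. If it matches $(j,b,a)$, its label is $b$, and we give it mass $2\varepsilon/(m^3p_{j+1}^2)$. Other triples have mass zero. The all-false example receives the remaining mass. If the triples have total mass greater than one, choose $D$ arbitrarily.

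For a function $\varphi$ from labelled triples to $[-1,1]$, let $Z(\varphi)$ be the sum of $\varphi(\mathbf i,f(\mathbf i))$ weighted by these masses. Define
$$\zeta_i^t=\frac{[\,i\text{ has type }t\,]}{p(t)}-1.$$
Writing $t_1,t_2,t_3$ for the types prescribed by a pattern, we have
$$Z(\varphi)=\sum_{(j,b,a)}2\varepsilon p_j\cdot\frac1{m^3}\sum_{\mathbf i}\varphi(\mathbf i,b)\prod_{g=1}^3\big(1+\zeta_{i_g}^{t_g}\big).\tag{10}$$
We expand the product and use the following lemma, proved in the appendix. Let $\gamma(t)=2\sqrt{L/(p(t)m)}$, which is at most $1$.

**Lemma 5** *Fix $s\in\{1,2,3\}$ distinct groups, types $t_1,\dots,t_s$, and an array $A$ with entries in $[-1,1]$, indexed by one term from each of these groups. Except with probability $6m^2e^{-L}$,*
$$\Big|\frac1{m^s}\sum_{i_1,\dots,i_s}A_{i_1\dots i_s}\,\zeta_{i_1}^{t_1}\cdots\zeta_{i_s}^{t_s}\Big|\le\gamma(t_1)\cdots\gamma(t_s).$$

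*The constant part.* Let $B=12\varepsilon(2^J-1)p_0$, which lies in $[3\varepsilon,4\varepsilon]$. The constant part $Z^0(\varphi)$ of (10) is $B$ times the average of $\varphi$ over a uniform triple and an independent fair label.

*The linear part.* Fix a group $g$ and a label $\ell$. We add the weights $2\varepsilon p_j$ of the patterns with label $\ell$ that prescribe a given type in group $g$.

- For $j<J$, type $(j,\ell)$ is prescribed by one such pattern, of weight $2\varepsilon p_j$.
- For $1\le j\le J$, type $(j,1-\ell)$ is prescribed by two, each of weight $2\varepsilon p_{j-1}$.
- Type $(0,1-\ell)$ is never prescribed.

Thus every type $t$ except $(0,1-\ell)$ has total weight $2\varepsilon p(t)$. Since $\sum_tp(t)\zeta_i^t=0$ identically, the weighted sum of the $\zeta_i^t$ equals $-2\varepsilon p_0\zeta_i^{(0,1-\ell)}$. There are six choices of $(g,\ell)$. By Lemma 5, the linear part has absolute value at most $12\varepsilon p_0\le120\varepsilon L/m$.

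*The remaining parts.* Each of the $6J$ patterns contributes three quadratic terms and one cubic term. Every type in a pattern $(j,b,a)$ has probability at least $p_j$. By Lemma 5, each term has absolute value at most $2\varepsilon p_j\cdot4L/(p_jm)=8\varepsilon L/m$.

We have used Lemma 5 at most $24J+6\le30m$ times. For each fixed $\varphi$, except with probability $180m^3e^{-L}=1/(6N)$,
$$|Z(\varphi)-Z^0(\varphi)|\le\Delta:=312\,\varepsilon JL/m.\tag{11}$$
Our assumption on $N$ gives $\Delta<\varepsilon/2$ for large $n$.

For a query $\chi$, let $\chi_0$ be its value on the all-false example with label $0$. Set $P^0_\chi=\chi_0+Z^0(\chi-\chi_0)$, which is nonnegative and does not depend on the types. With probability at least $1/2$, (11) holds for all of the following $N+2$ functions:

- the constant function $1$;
- $\chi-\chi_0$, for each query $\chi$ of the reference run;
- $[h(\mathbf i)\ne\ell]$, for its output $h$.

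The first shows that the triples have total mass less than one, so that $P_\chi=\chi_0+Z(\chi-\chi_0)$. The second then gives $|P_\chi-P^0_\chi|\le\Delta$. The third shows that $h$ has error at least $B/2-\Delta>\varepsilon$. Lemma 2 now gives $\mu\theta<4\Delta$. $\square$

The standard algorithm [18, 14] matches this bound up to logarithmic factors when $N$ is polynomial. Let $K=O(n^w)$ be the number of possible rules. For each unused rule, ask with parameters $(1/9,\varepsilon/K)$ for the probability of the uncovered examples it would misclassify. Append any rule whose answer is $0$ or $\perp$, and repeat until an empty term is appended. The first unused rule of the target always qualifies, and the total error is at most $\varepsilon$.

## 6 Optimal Specifications and Their Simulation Bounds

In this section we combine the preceding results. Learners make polynomially many queries, and $1/\mu$, $1/\theta$ and $\log M$ are polynomial in $n/\varepsilon$.

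**Theorem 5** *Let $\mu$ be at most a sufficiently small constant. Each condition below is sufficient for polynomial time $(\mu,\theta)$-learning when its right-hand sides are divided by a suitable $\mathrm{polylog}(n/\varepsilon)$ factor. It is necessary for $(\mu,\theta)$-learning when they are multiplied by such a factor.*

| Class | Condition |
|---|---|
| Conjunctions; rectangles in $\{0,\dots,M-1\}^n$ | $\mu\theta\le\varepsilon/\sqrt n$ and $\mu^2\theta\le\varepsilon/n$ |
| Conjunctions of $k\le n/2$ literals | the condition above, or $\mu\theta\le\varepsilon/k$ |
| $w$-decision lists, $w$ fixed | $\mu\theta\le\varepsilon/n^w$ |

**Proof:** Necessity follows from (7), Theorem 2 and Theorem 4, since rectangles include monotone conjunctions. Theorem 1 gives sufficiency of the first condition, in both of the first two rows.

Aslam and Decatur [2, proof of Theorem 6] learn conjunctions of $k$ literals in polynomial time with relative error $1/9$ and threshold $\Omega(\varepsilon/(k\log(1/\varepsilon)))$. Applying Lemma 1(c) to their algorithm and to the algorithm at the end of Section 5 gives the remaining cases. $\square$

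We now return to the simulations. Apart from the confidence term, the sample bound for a finite query space is $\log|\mathcal Q|/\tau^2$ in the additive model and $\log|\mathcal Q|/(\mu^2\theta)$ in the relative model.

**Corollary 2** *For large $n$, every additive learner for monotone conjunctions satisfies*
$$\frac{\log|\mathcal Q|}{\tau^2}=\Omega\!\left(\frac{n^2}{\varepsilon^2\log N}\right).$$

**Corollary 3** *For large $n$, every $(\mu,\theta)$-learner for monotone conjunctions with $\mu\theta\ge K\varepsilon/n$ satisfies*
$$\frac{\log|\mathcal Q|}{\mu^2\theta}=\Omega\!\left(\frac{K^2n}{\varepsilon\log^2N}\right).$$

Corollary 2 is Theorem 3 with $\theta=1/2$. Corollary 3 is the product of the bound $\log|\mathcal Q|=\Omega(K^2/\log N)$ from Theorem 3 and the bound on $1/(\mu^2\theta)$ from (7).

Thus, up to logarithmic factors, raising the malicious error rate certified by the simulation of [2] by a factor $K$ raises its sample bound by at least $K^2$. This is nearly tight at both ends of the feasible range. The elimination algorithm attains it for constant $K$. Theorem 1, with $\theta=\varepsilon$ and $\mu=\Theta(1/\sqrt n)$, attains it for $K=\Theta(\sqrt n)$. These corollaries limit the guarantees of the simulations. They are not lower bounds on arbitrary PAC algorithms.

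## 7 Conclusions

We have determined, up to logarithmic factors, the feasible relative errors and thresholds for four of the classes used to motivate the relative error model. The standard specifications have nearly optimal $\mu\theta$ for decision lists and for conjunctions of at most $\sqrt n$ literals. For general conjunctions and for rectangles, $\mu\theta$ can be raised by a factor of about $\sqrt n$ and no more. Doing so requires $\log|\mathcal Q|=\tilde\Omega(n)$.

Two questions remain open. We do not know whether Theorem 3 is tight when $\log|\mathcal Q|=n^a$ for $0<a<1$. We also do not know whether it holds with the VC-dimension of $\mathcal Q$ in place of $\log|\mathcal Q|$.

## A Appendix

This appendix contains the proofs of the three technical lemmas.

### A.1 Proof of Lemma 3

Estimate each $\bar u_I$ by Lemma 1(a), and call $I$ *heavy* if the estimate is at least $2\theta$. Assume $c\le1/15$. A heavy index has $\bar u_I\ge\theta$, so its estimate is within a factor $1\pm1/5$ of $\bar u_I$. We take this estimate as both $g_I$ and $\hat g_I$. Every other index has $\bar u_I\le3\theta$. From now on, indices range only over those that are not heavy.

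Let $p=\min\{\theta/\varepsilon,1/5\}$ and $p_I=p\,\omega_I$. Draw independent bits $r_I$ with means $p_I$. Let $F(r)$ be the value of the query $1-\prod_I(1-r_Iu_I)$, and define
$$g_I=\mathbb E_D\Big[u_I\prod_{I'\ne I}(1-p_{I'}u_{I'})\Big].$$
Since $\sum_Ip_Iu_I\le1/5$ pointwise, we have $\frac45\bar u_I\le g_I\le\bar u_I$.

Put $v_I=\sqrt{p_I(1-p_I)}$, and note that $v_I^2\ge p\,\omega_I/2$. The functions $\phi_I(r)=(r_I-p_I)/v_I$ are orthonormal, and $\mathbb E_r[F\phi_I]=v_Ig_I$ by multilinearity. Moreover $0\le F(r)\le\sum_Ir_I\bar u_I$, so
$$\mathbb E_rF^2\le\Big(\sum_Ip_I\bar u_I\Big)^2+\sum_Ip_I\bar u_I^2\le p^2\alpha^2+3\theta p\alpha.$$

Draw $r^1,\dots,r^K$ independently, and write $F_j=F(r^j)$ and $\phi^j=(\phi_I(r^j))_I$. Lemma 1(a) gives estimates with $|\hat F_j-F_j|\le\mu(F_j+2\theta)$. Set
$$\hat g_I=\frac1{Kv_I}\sum_{j=1}^K\hat F_j\,\phi^j_I,$$
and clip it to $[0,2]$. Clipping can only reduce its distance from $g_I$.

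For polynomially large $K$, the following hold together with probability $1-\delta$:

1. The matrix $G=\frac1K\sum_j\phi^j(\phi^j)^\top$ has operator norm at most $2$.
2. $\frac1K\sum_jF_j^2\le\mathbb E_rF^2+\theta^2$.
3. $\big\|\frac1K\sum_jF_j\phi^j-(v_Ig_I)_I\big\|^2\le cp\varepsilon^2/d$.

Indeed, the expected squared Frobenius distance from $G$ to the identity is at most $16nd^2/(pK)$. The variance of the average in item 2 is at most $1/K$, and the expectation of the left side of item 3 is at most $d/K$. Markov's inequality gives the claim. These events involve only the $r^j$, so the oracle's errors may depend on the $r^j$ in any way.

By items 1 and 2,
$$\Big\|\frac1K\sum_j(\hat F_j-F_j)\phi^j\Big\|^2\le\frac2K\sum_j(\hat F_j-F_j)^2\le4\mu^2\big(p^2\alpha^2+3\theta p\alpha+5\theta^2\big).$$
Combining this with item 3 and $\omega_I\le2v_I^2/p$ gives
$$\sum_I\omega_I(\hat g_I-g_I)^2\le16\mu^2\Big(p\alpha^2+3\theta\alpha+\frac{5\theta^2}{p}\Big)+\frac{4c\varepsilon^2}{d}.$$
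Now use $p\le\theta/\varepsilon$, $1/p\le\varepsilon/\theta+5$ and $\varepsilon\le3\alpha$. The right side is at most
$$16\alpha^2\Big(\frac{55\mu^2\theta}{\varepsilon}+\frac{225\mu^2\theta^2}{\varepsilon^2}\Big)+\frac{36c\alpha^2}{d}.$$
By (4), this is at most $10^{-4}\alpha^2/d$ when $c$ is small enough. $\square$

### A.2 Proof of Lemma 4

Let $r=2^{1/q}$ and $H(z)=\psi(rz)$. Although $rz$ lies outside the cube, we can bound the $q$th moment of $H$ one coordinate at a time, as in Bonami's proof of hypercontractivity [6].

Let $x_i$ be a uniform sign. The odd moments of $rz_i$ and $x_i$ vanish. For even $j$ with $2\le j\le q$, we have $\mathbb E(rz_i)^j=r^j/2\le1$. Since $q$ is even, the binomial theorem gives
$$\mathbb E(a+b\,rz_i)^q\le\mathbb E(a+b\,x_i)^q\qquad\text{for all real }a,b.$$
The function $\psi$ is affine in each coordinate. Replacing each $rz_i$ by $x_i$ in turn therefore yields
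$$\mathbb E\,H(z)^q\le\mathbb E\,\psi(x)^q\le1.$$

Let $\xi_1,\dots,\xi_n$ be independent signs with mean $\rho=1/r$, and write $z\xi$ for the coordinatewise product. For fixed $z$, multilinearity gives
$$\mathbb E_\xi\Big[H(z\xi)\,\frac{\xi_i-\rho}{\sqrt{1-\rho^2}}\Big]=\sqrt{r^2-1}\;z_i\,\partial_i\psi(z).$$
The functions $(\xi_i-\rho)/\sqrt{1-\rho^2}$ are orthonormal, and $r^2-1\ge1/q$. By Bessel's inequality,
$$Y(z):=\sum_{i:\,z_i\ne0}\big(\partial_i\psi(z)\big)^2\le q\,\mathbb E_\xi H(z\xi)^2.$$
The vector $z\xi$ has the same distribution as $z$. Jensen's inequality thus gives $\mathbb E(Y/q)^{q/2}\le1$, and Markov's inequality completes the proof. $\square$

### A.3 Proof of Lemma 5

First let $s=1$. The variables $A_i\zeta_i^t/m$ are independent and centered. Both their absolute values and their total variance are at most $1/(p(t)m)$. Since $p(t)m\ge4L$, Bernstein's inequality bounds their sum by $\gamma(t)$ in absolute value, except with probability $2e^{-L}$.

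For larger $s$, apply this to the last index for each of the $m^{s-1}$ values of the other indices. Condition on types in the last group for which all these bounds hold. Dividing the resulting averages by $\gamma(t_s)$ leaves a fixed array with $s-1$ indices and entries in $[-1,1]$. The types in the other groups are unaffected by the conditioning, so we may repeat the argument. Bernstein's inequality is used at most $m^2+m+1\le3m^2$ times in all. $\square$
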